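# Markov Policies under Execution Delay: A Counterexample and Short Proofs of What Remains True

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with execution delay, every action takes effect $m$ steps after it is selected. The main theorem of Derman, Dalal and Mannor (2021) asserts that non-stationary Markov policies on the original state space reproduce the marginals of any history-dependent policy, and that deterministic ones attain the optimal return. **This theorem is false as stated, so it has no proof at full strength.** Both assertions fail for every $m\ge1$ in an MDP with two states and two actions. We give a short proof of a corrected theorem, in which the policy also reads its pending actions. The correction is sharp: $|\mathcal A|^m$ memory states always suffice, and no smaller number does. Two other claims of that paper are true, and we prove each at full strength in a few lines: deterministic Markov policies do as well as randomized Markov policies, and stationary policies can be sub-optimal.

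## 1 Introduction

A controller that acts through a slow channel always has some commands in transit. Consider a heater that responds several minutes late. A cold room calls for more heat if none has been ordered yet, and for waiting otherwise. The standard remedy is to append the $m$ pending actions to the state, which multiplies the number of states by $|\mathcal A|^m$.

Derman, Dalal and Mannor (2021), henceforth DDM, claim that this cost is avoidable because the current state and the time already suffice for optimal control. We show that they do not. The pending actions were chosen in response to random events, and neither the clock nor the current state need reveal those events.

**Related works.** The reduction of delayed MDPs to augmented ones is classical (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003). Without delay, Markov policies reproduce all state-action marginals, by an argument of C. Derman & Strauch (1966). Our Thm. 4.1 combines these two ideas with standard dynamic programming (Puterman, 2014), and we claim no novelty for it.

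Restricting a policy's input is known to be costly in related settings. Examples are memoryless policies under partial observation (Singh et al., 1994), memoryless strategies in delayed safety games (Chen et al., 2021), and delayed policies that use only a belief over the unobserved state (Liotet et al., 2021). We know of no earlier refutation of DDM's theorem, and no earlier statement of the exact memory bound in Thm. 4.2. Valensi et al. (2024, Thm. 4.2) state an extension of DDM's theorem to random delays. Our counterexample applies to it insofar as it includes DDM's constant-delay model.

For partially observed problems, the equivalence of deterministic and randomized non-stationary memoryless policies appears in Bagnell et al. (2003, Prop. 1) and Sinha & Mahajan (2024, Eq. (7)). The latter use convexity of a dynamic program over distributions. Our proof of Thm. 5.1 instead uses Kuhn's (1953) device of making all random choices in advance; see also Feinberg (1996).

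**Contributions.** We provide:

1. A two-state counterexample to DDM's main theorem, and a second example in which the loss is an unbounded factor (Sec. 3).
2. A short proof of the corrected theorem, with a matching lower bound on memory (Sec. 4).
3. Short proofs of the statements that remain true on the original state space (Sec. 5).

The proofs use no result from the works above.

## 2 Preliminaries: The Execution-Delay Model

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with finite state and action spaces. Unless noted otherwise, $\gamma\in(0,1)$ and $m\ge1$. Fix an initial state $s_0$ and an initial queue $(a_0,\dots,a_{m-1})=(\bar a_0,\dots,\bar a_{m-1})$. Throughout, $a_t$ is the action *executed* at time $t$, and $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$.

A policy is a sequence $\pi=(d_t)_{t\ge0}$ of decision rules. At time $t$, the agent draws $a_{t+m}\sim d_t(\cdot\mid h_t)$, and then the system draws $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Thus

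$$
\mathbb P^\pi(h_t,a_t,\dots,a_{t+m-1})=\prod_{k<m}\delta_{\bar a_k}(a_k)\prod_{k<t}d_k(a_{k+m}\mid h_k)\,P(s_{k+1}\mid s_k,a_k).\tag{1}
$$

Each of the pending actions $a_t,\dots,a_{t+m-1}$ occurs in just one factor. Summing them out gives the path law in DDM's Prop. 5.1, so this is exactly their model.

We write $\Pi^{\rm HR}$ for the set of all policies and $\Pi^{\rm MR}$ for the Markov ones, whose rules have the form $d_t(\cdot\mid s_t)$. Their deterministic subclasses are $\Pi^{\rm HD}$ and $\Pi^{\rm MD}$. A deterministic policy can recompute its earlier decisions from $h_t$. Hence a deterministic policy that reads the pending actions belongs to $\Pi^{\rm HD}$.

The delayed value is

$$
v^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t\,r(s_{t+m},a_{t+m}),
$$

and $\pi$ is *optimal* if $v^\pi=\sup_{\sigma\in\Pi^{\rm HR}}v^\sigma$. We say that $\pi'$ *imitates* $\pi$ if, for every $t\ge0$, the pair $(s_t,a_{t+m})$ has the same law under both. In this language, DDM make four claims.

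- **(A)** [their Thm. 5.1] For each $s_0$, every $\pi\in\Pi^{\rm HR}$ is imitated by some $\pi'\in\Pi^{\rm MR}$.
- **(B)** [their Thm. 5.2] For each $s_0$, $\max_{\Pi^{\rm MD}}v^\pi=\max_{\Pi^{\rm MR}}v^\pi$, also when the initial actions are drawn independently from distributions $\mu_0,\dots,\mu_{m-1}$.
- **(C)** [their abstract and third contribution, inferred from (A) and (B)] Some policy in $\Pi^{\rm MD}$ is optimal.
- **(D)** [their Prop. 5.2] In some delayed MDP, no stationary policy is optimal.

We refute (A) and (C), and prove (B) and (D).

## 3 Markov Policies with Delay: A Counterexample

**Example 3.1 (Noisy counter).** Let $\mathcal S=\mathcal A=\mathbb Z_n$ with $n\ge2$, and let $\rho\in(0,1]$. Set

$$
s_{t+1}=s_t+a_t+\xi_t,\qquad r(s,a)=\mathbf 1\{s+a=0\},
$$

where the noise variables $\xi_t$ are independent with law $\rho\,\delta_0+(1-\rho)\,\mathrm{Unif}(\mathbb Z_n)$.

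Define

$$
z_t=s_t+a_t+a_{t+1}+\dots+a_{t+m},
$$

and let $\pi^\circ\in\Pi^{\rm HD}$ choose $a_{t+m}$ so that $z_t=0$. This policy is a finite analogue of minimum-variance control with dead time (Åström, 1970). The next lemma says that its behavior is forced. See Appx. A.1 for the proof.

**Lemma 3.1.** *In Example 3.1, $\pi^\circ$ is optimal. If a policy is optimal or imitates $\pi^\circ$, then almost surely*

$$
z_t=0\quad\text{and}\quad a_{t+m+1}=-\xi_t\qquad\text{for all }t\ge0.
$$

In particular, the decision at time $2$ must cancel $\xi_1$. A Markov policy then sees only $s_2$, in which $\xi_1$ is masked by $\xi_0$. This gives the following result, proved in Appx. A.2.

**Theorem 3.1 (Claims (A) and (C) are false).** *Consider Example 3.1 with $\rho<1$ and any $n\ge2$, $m\ge1$, $\gamma\in(0,1)$, initial state and initial queue. No policy in $\Pi^{\rm MR}$ imitates $\pi^\circ$, and none is optimal.*

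**Remark 3.1 (The faulty step).** DDM's proof of (A), in their Appx. C.3, treats $a_k$ and $s_k$ as independent given $s_0$, on the ground that $a_k$ was selected at time $k-m$. But both depend on the history up to that time. Under $\pi^\circ$ we have $a_{m+1}=-\xi_0$ and $s_{m+1}=\xi_0+\dots+\xi_m$. For $\rho<1$, therefore,

$$
\mathbb P(s_{m+1}=0\mid a_{m+1}=0)-\mathbb P(s_{m+1}=0)=\rho^m(1-\rho)(1-1/n)>0.
$$

The two claims do not hold approximately either, as we prove in Appx. A.3.

**Proposition 3.1.** *For every $m\ge1$ there is an MDP with two actions and rewards in $\{0,1\}$, and an initial state, with the following properties. Some $\pi\in\Pi^{\rm HD}$ has value $1/(1-\gamma)$, whereas every Markov policy has value at most $4(m+2)$, for every $\gamma$. Moreover, the total variation distance between the laws of $s_t$ under $\pi$ and under a Markov policy tends to $1$ as $t\to\infty$, uniformly over Markov policies.*

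## 4 The Memory That Delay Requires

To repair (A) and (C), we give the policy a memory and ask how large it must be.

**Definition 4.1.** A *$K$-controller* has a memory $y_t$ in a set of size $K$, with $y_0$ fixed. At time $t$ it draws $(a_{t+m},y_{t+1})$ from a distribution that depends only on $(t,s_t,y_t)$. A *queue policy* is an $|\mathcal A|^m$-controller with $y_t=(a_t,\dots,a_{t+m-1})$.

Markov policies are exactly the $1$-controllers. Value, optimality and imitation are defined for controllers as in Sec. 2. The corrected theorem follows; its proof is in Appx. B.1.

**Theorem 4.1 (Corrected (A) and (C)).** *In every delayed MDP:*

1. *Every $\pi\in\Pi^{\rm HR}$ is imitated by a queue policy with the same value.*
2. *Some stationary deterministic queue policy is optimal for all initial states and queues.*

In their Sec. 6, DDM describe their algorithm's policy as non-stationary Markov, attributing the non-stationarity to the changing queue. Since the queue is random, that policy is a queue policy and in general lies outside $\Pi^{\rm MR}$. If "Markov" is read in this wider sense, their main theorem becomes Thm. 4.1.

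No smaller memory will do, even with a clock and randomization. We prove this in Appx. B.2.

**Theorem 4.2 (Lower bound on memory).** *In Example 3.1 with $\rho<1$, every $K$-controller that is optimal or imitates $\pi^\circ$ has $K\ge n^m$.*

Thus, with $K$-controllers in place of Markov policies, each of (A) and (C) holds for all MDPs with action set $\mathcal A$ **if and only if $K\ge|\mathcal A|^m$**.

## 5 The Original State Space: What Remains True

Claim (B) holds in full generality. The reason is that a trajectory never visits the same time-state pair twice, so a Markov policy can make all its random choices beforehand. The proof is in Appx. C.1.

**Theorem 5.1 (Claim (B)).** *For all $m\ge0$, $\gamma\in[0,1)$, $s_0\in\mathcal S$ and initial action distributions $\mu_0,\dots,\mu_{m-1}$, both maxima below exist and*

$$
\max_{\pi\in\Pi^{\rm MD}}v^\pi=\max_{\pi\in\Pi^{\rm MR}}v^\pi .
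$$

Parts of (A) and (C) also survive, as shown in Appx. C.2. The tractability of the deterministic case goes back to Walsh et al. (2009).

**Proposition 5.1.** *Fix the initial state and queue.*

1. *For every $\pi\in\Pi^{\rm HR}$, some Markov policy reproduces the law of $(s_t,a_{t+m})$ for all $t\le m+2$. In general, $m+2$ cannot be replaced by $m+3$.*
2. *If $P$ does not depend on the action, then (A) holds, and a stationary policy in $\Pi^{\rm MD}$ is optimal.*
3. *If $P$ is deterministic, then (C) holds.*

**The cost of stationarity.** DDM support (D) by simulating an MDP whose transitions do not depend on the action. By part 2 above, that MDP cannot witness the claim. The claim is nevertheless true, and the noiseless counter proves it (Appx. C.3).

**Proposition 5.2 (Claim (D)).** *Consider Example 3.1 with $\rho=1$, $s_0=1$ and the all-zero initial queue. For every $m\ge1$, some policy in $\Pi^{\rm MD}$ is optimal, but no stationary policy in $\Pi^{\rm MR}$ is.*

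## 6 Discussion

Under execution delay, a clock can help a Markov policy, and it makes randomization unnecessary. It cannot replace the pending actions, which in the worst case require $|\mathcal A|^m$ memory states. This amounts to only $m\log_2|\mathcal A|$ bits, so our bound does not exclude efficient algorithms. Nor does it bear on DDM's experiments, since their Delayed-Q algorithm reads the queue. It would be useful to characterize the transition kernels for which (C) holds for all rewards; Prop. 5.1 gives two such families.

## References

- E. Altman and P. Nain. Closed-loop control with delayed information. *ACM SIGMETRICS Performance Evaluation Review*, 20(1):193–204, 1992.
- K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.
- J. A. Bagnell, S. Kakade, A. Y. Ng and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- M. Chen, M. Fränzle, Y. Li, P. N. Mosaad and N. Zhan. Indecision and delays are the parents of failure: taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica*, 58, 2021.
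- C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37(1):276–278, 1966.
- E. Derman, G. Dalal and S. Mannor. Acting in delayed environments with non-stationary Markov policies. *ICLR*, 2021. arXiv:2101.11992.
- E. A. Feinberg. On measurability and representation of strategic measures in Markov decision processes. In *Statistics, Probability and Game Theory*, IMS, 1996.
- K. V. Katsikopoulos and S. E. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 48(4):568–574, 2003.
- H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.
- P. Liotet, E. Venneri and M. Restelli. Learning a belief representation for delayed reinforcement learning. *IJCNN*, 2021.
- M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.
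- S. Singh, T. Jaakkola and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
- A. Sinha and A. Mahajan. Agent-state based policies in POMDPs: Beyond belief-state MDPs. arXiv:2409.15703, 2024.
- D. Valensi, E. Derman, S. Mannor and G. Dalal. Tree search-based policy optimization under stochastic execution delay. *ICLR*, 2024. arXiv:2404.05440.
- T. J. Walsh, A. Nouri, L. Li and M. L. Littman. Learning and planning in environments with delayed feedback. *Autonomous Agents and Multi-Agent Systems*, 18:83–105, 2009.

# Appendix

## A Markov Policies with Delay: A Counterexample

### A.1 Proof of Lemma 3.1

Unrolling the dynamics gives

$$
s_{t+m}+a_{t+m}=z_t+\xi_t+\dots+\xi_{t+m-1},\qquad s_{t+m+1}=z_t+\xi_t+\dots+\xi_{t+m}.
$$

The variable $z_t$ is fixed before $\xi_t$ is drawn, so it is independent of $(\xi_k)_{k\ge t}$. A sum of $k$ noise variables has law $\rho^k\delta_0+(1-\rho^k)\,\mathrm{Unif}(\mathbb Z_n)$, because a single uniform summand makes the sum uniform. With $p_t=\mathbb P(z_t=0)$, we get

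$$
\mathbb E\,r(s_{t+m},a_{t+m})=\rho^mp_t+\frac{1-\rho^m}{n},\qquad
\mathbb P(s_{t+m+1}=0)=\rho^{m+1}p_t+\frac{1-\rho^{m+1}}{n}.\tag{2}
$$

Both expressions are strictly increasing in $p_t$, and $\pi^\circ$ has $p_t=1$ for all $t$. By the first, $\pi^\circ$ is optimal and optimality forces $p_t=1$ for all $t$. By the second, imitating $\pi^\circ$ forces the same. The remaining assertion follows from

$$
z_{t+1}-z_t=\xi_t+a_{t+m+1}.\tag{3}
$$

The argument applies without change to the controllers of Def. 4.1. ∎

### A.2 Proof of Theorem 3.1

Suppose a Markov policy is optimal or imitates $\pi^\circ$. By Lemma 3.1, $a_{m+2}=-\xi_1$ almost surely. Now

$$
s_2=s_0+a_0+a_1+\xi_0+\xi_1 .
$$

Since $m\ge1$, the actions $a_0,a_1$ are fixed before any noise is drawn. Since $\rho<1$, the pair $(\xi_0,\xi_1)$ has full support. Hence the event $\{s_2=0,\ \xi_1=j\}$ has positive probability for every $j\in\mathbb Z_n$.

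Given this event, $a_{m+2}$ has law $d_2(\cdot\mid0)$ and equals $-j$ almost surely. So $d_2(\cdot\mid 0)=\delta_{-j}$ for every $j$, which is impossible for $n\ge2$. ∎

### A.3 Proof of Proposition 3.1

Let $\mathcal A=\{0,1\}$. The states are an absorbing state $\dagger$ and the pairs $(k,u)$ of a phase $k\in\{0,\dots,m+1\}$ and a register $u\in\{0,1,*\}$. The reward is $0$ at $\dagger$ and $1$ elsewhere. The phase advances by one modulo $m+2$ at each step, subject to these rules:

- In phase $0$, the register is erased (set to $*$) with probability $1/2$, and otherwise kept.
- In phases $1,\dots,m-1$, the register is kept.
- In phases $m$ and $m+1$, the system moves to $\dagger$ if $u\ne*$ and the executed action differs from $u$. Otherwise the register is overwritten, by the executed action in phase $m$ and by a fresh fair bit in phase $m+1$.

Start at $(m+1,*)$. Round $j\ge0$ begins at time $\tau=1+j(m+2)$. Unless the system is already at $\dagger$, we have $s_\tau=(0,U)$ for a fair bit $U$. A policy $\pi\in\Pi^{\rm HD}$ can select $a_{\tau+m}=a_{\tau+m+1}=U$ at times $\tau$ and $\tau+1$. It never reaches $\dagger$, so its value is $1/(1-\gamma)$.

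Now take a Markov policy and condition on $s_\tau\ne\dagger$. Let $A=a_{\tau+m}$. Let $B$ be an independent sample from $d_{\tau+1}(\cdot\mid(1,*))$, to be used as $a_{\tau+m+1}$ if the register is erased. The erasure is independent of $(U,A,B)$.

Without erasure, the system reaches $\dagger$ if $A\ne U$. With erasure, it does so if $B\ne A$. The round therefore ends at $\dagger$ with probability at least

$$
\tfrac12\mathbb P(A\ne U)+\tfrac12\mathbb P(B\ne A)\ \ge\ \tfrac12\mathbb P(B\ne U)=\tfrac14 .
$$

So $\mathbb P(s_t\ne\dagger)\le(3/4)^j$ throughout round $j$. This proves the statement on total variation, and bounds the value by $(m+2)\sum_{j\ge0}(3/4)^j=4(m+2)$. ∎

## B The Memory That Delay Requires

### B.1 Proof of Theorem 4.1

Let $x_t=(s_t,a_t,\dots,a_{t+m-1})$. Once $a_{t+m}$ is selected, $x_{t+1}$ is obtained by drawing $s_{t+1}\sim P(\cdot\mid s_t,a_t)$ and shifting the queue. Its law given the whole past is thus $F(\cdot\mid x_t,a_{t+m})$, for a kernel $F$ that does not depend on the policy.

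*Part 1.* Define a queue policy $\pi'$ by

$$
d'_t(a\mid x)=\mathbb P^\pi(a_{t+m}=a\mid x_t=x),
$$

with an arbitrary choice when $\mathbb P^\pi(x_t=x)=0$. The two processes share $x_0$. If $x_t$ has the same law under $\pi$ and $\pi'$, then so does $(x_t,a_{t+m})$, by the choice of $d'_t$. Applying $F$, so does $x_{t+1}$. By induction, the laws of $(x_t,a_{t+m})$ agree for all $t$. The marginal $(s_t,a_{t+m})$ gives imitation, and the marginal $(s_t,a_t)$ gives equality of values.

*Part 2.* For $x=(s,b_0,\dots,b_{m-1})$, put $g(x)=r(s,b_0)$. The equation

$$
V(x)=g(x)+\gamma\max_{a}\sum_{x'}F(x'\mid x,a)V(x')
$$

has a solution, since its right-hand side is a $\gamma$-contraction in the maximum norm. Let $f(x)$ be a maximizing action. Every policy satisfies

$$
\mathbb E\,r(s_t,a_t)\le\mathbb EV(x_t)-\gamma\,\mathbb EV(x_{t+1}),
$$

with equality for the queue policy $a_{t+m}=f(x_t)$, which lies in $\Pi^{\rm HD}$. Multiplying by $\gamma^t$ and summing gives

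$$
\mathbb E\sum_{t<m}\gamma^tr(s_t,a_t)+\gamma^mv^\pi\le V(x_0),
$$

again with equality for $f$. The first term does not depend on the policy, so $f$ is optimal. ∎

### B.2 Proof of Theorem 4.2

Let $T=m+1$. By Lemma 3.1, almost surely

$$
(a_T,\dots,a_{T+m-1})=(-\xi_0,\dots,-\xi_{m-1}),\qquad s_T=\xi_0+\dots+\xi_m .
$$

So each queue $q\in\mathbb Z_n^m$ occurs at time $T$ with positive probability, jointly with $s_T=0$ and with some memory value $y_T=y(q)$. It suffices to show that $q\mapsto y(q)$ is injective.

Suppose $y(q)=y(q')$. Run the controller from time $T$ with this memory, on the inputs $s_T=\dots=s_{T+m-1}=0$. Fix an output $(a_{T+m},\dots,a_{T+2m-1})$ that it produces with positive probability. All transition probabilities are positive, so these inputs and this output occur with positive probability after $q$, and also after $q'$.

In both cases, the equations $z_k=0$ of Lemma 3.1 read

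$$
a_k=-(a_{k+1}+\dots+a_{k+m}),\qquad k=T+m-1,\dots,T.
$$

Taken in this order, they determine the queue at time $T$ from the fixed output. Hence $q=q'$. ∎

## C The Original State Space: What Remains True

### C.1 Proof of Theorem 5.1

Identify $\Pi^{\rm MD}$ with the compact product space of tables $f\in\mathcal A^{\mathbb N\times\mathcal S}$. The series defining $v^f$ converges uniformly in $f$, and each term depends on finitely many entries. So $v^f$ is continuous in $f$ and attains a maximum.

Given $\pi\in\Pi^{\rm MR}$, draw a table with independent entries $f(t,s)\sim d_t(\cdot\mid s)$. Along any fixed path the pairs $(k,s_k)$ are distinct, so

$$
\mathbb E_f\prod_{k<t}\mathbf 1\{f(k,s_k)=a_{k+m}\}=\prod_{k<t}d_k(a_{k+m}\mid s_k).
$$

By (1), with $\mu_k$ in place of $\delta_{\bar a_k}$, we obtain $\mathbb P^\pi=\mathbb E_f\,\mathbb P^f$ on finite paths. Therefore $v^\pi=\mathbb E_f\,v^f\le\max_fv^f$. Since $\Pi^{\rm MD}\subseteq\Pi^{\rm MR}$, the theorem follows. ∎

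### C.2 Proof of Proposition 5.1

Given $\pi$, define a Markov policy $\pi'$ by $d'_t(a\mid s)=\mathbb P^\pi(a_{t+m}=a\mid s_t=s)$, with an arbitrary choice on null events. Whenever $s_t$ has the same law under $\pi$ and $\pi'$, so does $(s_t,a_{t+m})$.

*Part 1.* As $s_0$ and $a_0$ are fixed, $h_0$ and $h_1$ are determined by their last states. So $d'_0,d'_1$ agree with $d_0,d_1$ on histories of positive probability. By (1), the law of $h_{m+2}$ involves no other decision rule. The laws of $s_t$ therefore agree for $t\le m+2$.

For sharpness, take Example 3.1 with $\rho<1$, and suppose a Markov policy reproduces the laws of $s_{m+2}$ and $s_{m+3}$ under $\pi^\circ$. Then (2) gives $z_1=z_2=0$ and (3) gives $a_{m+2}=-\xi_1$, almost surely. Appx. A.2 shows this to be impossible.

*Part 2.* The law of $s_t$ does not depend on the policy, so $\pi'$ imitates $\pi$. Moreover,

$$
\mathbb E\,r(s_{t+m},a_{t+m})=\mathbb E\sum_{s'}P^m(s'\mid s_t)\,r(s',a_{t+m}).
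$$

All these terms are maximized at once by the stationary rule that selects, at state $s$, a maximizer of $a\mapsto\sum_{s'}P^m(s'\mid s)\,r(s',a)$.

*Part 3.* From the given initial state and queue, the optimal policy of Thm. 4.1 produces a single action sequence $(a^*_t)$. The Markov policy $d_t\equiv\delta_{a^*_{t+m}}$ produces the same trajectory. ∎

### C.3 Proof of Proposition 5.2

The dynamics are deterministic, so some policy in $\Pi^{\rm MD}$ is optimal by Prop. 5.1. Here $s_0=s_1=1$, $z_0=1+a_m$ and $\xi_0=0$. By Lemma 3.1, every optimal policy has $a_m=-1$ and $a_{m+1}=0$. An optimal Markov policy thus satisfies $d_0(\cdot\mid1)=\delta_{-1}\ne\delta_0=d_1(\cdot\mid1)$, so it is not stationary. ∎
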